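# Global Minimax Optimization in Time Average by Perturbed Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projected stochastic gradient descent–ascent on a cube is considered, with each coordinate on its own power-law time scale. A single deterministic perturbation sequence is constructed that makes the time average of the global minimax gap tend to zero. It does so for every objective with Lipschitz gradient, every initial point, and every noise sequence satisfying the Kushner–Clark condition with a prescribed modulus. No convexity or concavity is assumed, and minimizations and maximizations may occur in any order. The rate is algebraic when the modulus is. No perturbation allows the time average to be replaced by an ordinary limit for all such objectives.**

## I. INTRODUCTION

Stochastic approximation algorithms of the Robbins–Monro type [18] use one noisy gradient measurement at a time and keep no record of the past except the current estimate. Their convergence to the desired point normally rests on convexity or another Lyapunov condition [15]. Kulkarni and Horn [14] treated the noise as an individual sequence, fixed once for a whole family of functions. They identified exactly the sequences with which an adversary can prevent convergence, and named global optimization as a possible further use of this viewpoint. Here such a sequence is given to the designer. We ask whether one additive disturbance, chosen in advance, can make the algorithm solve every smooth problem globally, including problems in which some variables are to be maximized.

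For an objective $F\colon[0,1]^d\to\mathbb R$, we study the recursion

$$x^k_{n+1}=\Pi\Big(x^k_n-s_ka^k_n\big(\partial_kF(x_n)+e^k_n\big)+u^k_n\Big),\qquad k=1,\dots,d. \tag{1}$$

Here $\Pi$ is the projection onto $[0,1]$, $a_n^k$ is a gain, $e_n$ is measurement noise, and $u_n$ is the designed perturbation. Coordinate $k$ minimizes if $s_k=1$ and maximizes if $s_k=-1$. The coordinates are chosen in the order $1,\dots,d$, each with knowledge of the earlier ones. Thus $s=(1,\dots,1)$ is global minimization, and $s=(1,\dots,1,-1,\dots,-1)$ is the problem $\min_x\max_yF(x,y)$. The gains lie on separate time scales, as in [5], with the first coordinate slowest.

For minimization, the classical choice of $u_n$ is Gaussian noise at a logarithmically decreasing temperature [8], [9]. The probability of missing the minimum value by a fixed tolerance is then bounded by a power of the elapsed time, but the exponent shrinks with the tolerance [20]. The guaranteed accuracy therefore improves only logarithmically. Faster methods use information absent from (1), for instance by adjusting the noise to the current value of $F$ [7] or by storing the best point visited [13].

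For minimax problems, two time-scale descent–ascent reaches approximate stationary points of the max-function when $F$ is concave in the maximizing variable [16]. Without concavity, its stable equilibria are related to local minimax points, while a global minimax point need not even be stationary [11]. Robbins–Monro schemes can also be attracted to sets containing no stationary point [10]. Global solutions have been approached with populations of particles that compare function values [4].

We use the following quantitative form of the noise condition in [14].

*Definition 1 (Kushner–Clark Condition with a Modulus):* Let $\delta_n$ be positive, nonincreasing, and tend to zero. The noise satisfies (KC$_\delta$) from time $n_*$ if, for every $k$ and every finite interval $I=[m,m']$ with $m\ge n_*$,

$$\Big|\sum_{n\in I}a_n^ke_n^k\Big|\le\delta_m\sum_{n\in I}a^k_n+\delta_m. \tag{2}$$

Each coordinate of the noise satisfies condition (KC′) of [14], for its own gains, exactly when (2) holds for some $\delta$ and $n_*$.

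In this paper, we construct one sequence $u_n\to0$ that makes (1) globally optimal in time average for all objectives with Lipschitz gradient and all noise satisfying (2). We know of no earlier guarantee of global optimality for gradient descent–ascent on this class, at any rate. With a power-law modulus the rate is algebraic, and the bound holds for each noise sequence separately. The price is one time scale per coordinate and a small exponent.

The argument is deterministic and elementary, and several ingredients have antecedents. Minimizing a moving average of shrinking width is the Steklov regularization studied for one variable in [3]; its derivative is the difference quotient of Kiefer and Wolfowitz [12]. The stabilizing effect of a linear tilt on a nonconvex minimizer is used in [1] and [19]. Steering a family of systems with one input is the subject of ensemble control [2], although we do not use its Lie algebraic methods.

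## II. THE PERTURBATION AND MAIN RESULT

The idea is easiest to see when minimizing a function $g$ of one variable. Suppose the perturbation sweeps the iterate rapidly across a window $[l,l+\theta]$. The gradient steps then move the window with average velocity

$$-\frac{g(l+\theta)-g(l)}{\theta}.$$

If a global minimizer is at the left end, this velocity points left. If one is at the right end, it points right. A global minimizer is therefore held inside the window, however many local minima $g$ has. The perturbation can open the window to the whole interval and then close it slowly.

Two difficulties remain. First, if two minima are nearly tied, the window can lose both and close between them. We therefore repeat the search for $g(v)-\tau v$ with many small tilts $\tau$. Few tilts produce a near tie, and for the others the noise must overcome a definite force over a definite distance, which is what (2) excludes.

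Second, the window argument is one-dimensional. However, while a fast coordinate is held near its optimum, the slower coordinates measure the gradient of the partially optimized function. They can then apply the same search to that function. Averaging over tilts also makes this function smooth.

*Definition 2 (Global Gap):* Let $V_d=F$. For $k=d,\dots,1$, let $V_{k-1}(x^1,\dots,x^{k-1})$ be the minimum (if $s_k=1$) or maximum (if $s_k=-1$) of $V_k$ over $x^k\in[0,1]$. The gap at $x$ is

$$G(x)=\sum_{k=1}^d\big|V_k(x^1,\dots,x^k)-V_{k-1}(x^1,\dots,x^{k-1})\big|. \tag{3}$$

For minimization, $G=F-\min F$. For the problem $\min_x\max_yF$, put $\Phi(x)=\max_yF(x,y)$. Then

$$G(x,y)=[\Phi(x)-\min\Phi]+[\Phi(x)-F(x,y)],$$

which vanishes exactly at the global minimax points.

Fix exponents $1>\gamma_1>\dots>\gamma_d>0$ and a modulus $\delta$, and put

$$\Delta=\min\{1-\gamma_1,\ \gamma_1-\gamma_2,\ \dots,\ \gamma_{d-1}-\gamma_d,\ \gamma_d\},$$

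$$R_n=\min\{n^\Delta,1/\delta_n\},\qquad \kappa=\frac1{108d}.$$

*Definition 3 (Window Perturbation):* Time is divided into consecutive *epochs*, beginning at $n=1$. For an epoch starting at $n_0$, let $J=\lfloor R_{n_0}^\kappa\rfloor$. If $J<2$, the epoch is a single step with $u_{n_0}=0$. Otherwise put

$$H=J^{12d},\qquad\epsilon=J^{-2},\qquad\bar a^k=n_0^{-\gamma_k}.$$

Let $N_d$ be the least integer with $\bar a^dN_d\ge H^{-5}$. For $k=d-1,\dots,1$, let $N_k$ be the least multiple of $2H^8N_{k+1}$ with $\bar a^kN_k\ge H^{-5}$. The epoch has length $N_0=2H^8N_1$. For $0\le k\le d$, divide it into consecutive *$k$-blocks* of length $N_k$.

In each $(k-1)$-block, coordinate $k$ performs a whole number of cycles, organized as follows.

1. A *cycle* consists of $H$ runs, with tilts $\tau=0,\ \epsilon/H,\ \dots,\ (H-1)\epsilon/H$.
2. A *run* consists of rounds $r=0,\dots,H^5-1$, with widths $\theta_r=(1-\epsilon)\max\{1-r/H^4,0\}$.
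3. A *round* consists of $2H^2$ consecutive $k$-blocks, numbered $i=0,\dots,2H^2-1$.

For a round of width $\theta$, let $q\colon[0,1]\to[0,\theta+\epsilon]$ be the continuous quantile function of $\theta\lambda+\epsilon\mu$, where $\lambda,\mu$ are independent and uniform on $[0,1]$. Define the *offsets*

$$w_i=q\big(\min\{i,\,2H^2-i\}/H^2\big),\qquad 0\le i\le2H^2.$$

At every step of the $i$th block set $u^k_n=\bar a^k\tau$, and at its last step add $w_{i+1}-w_i$.

The main result has three parts. Part a) is the deterministic bound, Part b) applies it to stochastic noise, and Part c) shows that an ordinary limit is unattainable.

*Theorem 1:* Consider the conditions:

A1) $F$ is continuously differentiable, and for all $j,x,x'$, we have $|\partial_jF(x)|\le K$ and $|\partial_jF(x)-\partial_jF(x')|\le K\|x-x'\|_1$;

A2) $a^k_n=n^{-\gamma_k}$ with $1>\gamma_1>\dots>\gamma_d>0$;

A3) the noise satisfies (KC$_\delta$) from time $n_*$.

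Let A2) hold, and let $x_n$ be generated by (1).

a) The window perturbation tends to zero and depends only on $d$, $\gamma$, and $\delta$. With this perturbation, for every choice of signs, every $F$ satisfying A1), every $x_1\in[0,1]^d$, and every noise satisfying A3),

$$\frac1n\sum_{m=1}^nG(x_m)\le\frac Cn\sum_{m=1}^nR_m^{-\kappa}\longrightarrow0. \tag{4}$$

The constant $C$ depends only on $d,\gamma,\delta,K,n_*$.

b) Use the window perturbation with $\gamma_k=1-k/(5d)$ and $\delta_n=n^{-1/5}$. If A1) holds and $e_n$ is a martingale difference sequence with $\sup_nE|e_n|^2<\infty$, then almost surely

$$\frac1n\sum_{m=1}^nG(x_m)=O\big(n^{-1/(540d^2)}\big).$$

c) Let $e_n\equiv0$. For every sequence $u_n$, every choice of signs, and every $x_1$, there is a polynomial $F$ for which $G(x_n)\not\to0$.

Some comments may clarify the statement. The perturbation uses no knowledge of $F$, $K$, or the signs. The noise may be selected by an adversary who knows all of these and the perturbation, but its modulus must be fixed in advance.

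Since $G$ is continuous on a compact set, (4) implies that the time average of the distance from $x_n$ to $\{G=0\}$ tends to zero. If the solution is unique, the averaged iterate converges to it.

The solutions need not be equilibria of the unperturbed algorithm. For example, $xy/5-\cos y$ on $[-1,1]\times[-2\pi,2\pi]$ has global minimax points $(0,\pm\pi)$, where its gradient is nonzero [11]. After rescaling to the unit square, this problem is covered by the theorem.

Finally, the result concerns what the recursion (1) can achieve. It does not improve on exhaustive search with exact function values, which attains the optimal order $n^{-2/d}$ for minimization under A1) [17].

## III. PROOF OF THE MAIN RESULT

We show, working from the fastest coordinate to the slowest, that each coordinate measures the gradient of a smoothed version of $V_k$. Four lemmas establish this, and the proof of Theorem 1 follows them.

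Throughout the lemmas, assume A1)–A3) and fix an epoch with $n_0\ge n_*$ and $J\ge\max\{K,30d\}$. Put

$$T=[0,1-\epsilon],\qquad\Lambda=J^9,\qquad\sigma=6JH^{-3},\qquad h_k=J^{6(d-k)}/H.$$

The choices in Definition 3 give

$$H^{-5}\le\bar a^kN_k\le2H^{-5},\qquad N_0\le4H^{-6}n_0. \tag{5}$$

These and the other numerical estimates are checked in the Appendix.

The first lemma says that a tilted minimizer is insensitive to small gradient errors, on average over the tilt.

*Lemma 1 (Tilted Minimizers):* Let $g\in C^1(T)$ and $c>0$. For $\tau\in\mathbb R$, let $p(\tau)$ be the smallest minimizer of $g(v)-\tau v$ on $T$.

a) The function $p$ is nondecreasing, the minimizer is unique for all but countably many $\tau$, and

$$\int_0^\epsilon[p(\tau+c)-p(\tau-c)]\,d\tau\le2c.$$

b) If $\tilde g\in C^1(T)$ and $|\tilde g'-g'|\le c$, then every minimizer of $\tilde g(v)-\tau v$ lies in $[p(\tau-2c),p(\tau+2c)]$.

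*Proof:*

[Part a)] Let $v,v'$ be minimizers for tilts $\tau<\tau'$. Adding their optimality inequalities gives $v\le v'$. Thus $p$ is nondecreasing, and the intervals spanned by the minimizers for different tilts have disjoint interiors. Only countably many can be nondegenerate. The integral equals $\int_{\epsilon-c}^{\epsilon+c}p-\int_{-c}^cp$, which is at most $2c$.

[Part b)] Let $v>p_+=p(\tau+2c)$. Then $g(v)-g(p_+)\ge(\tau+2c)(v-p_+)$, so $\tilde g(v)-\tilde g(p_+)>\tau(v-p_+)$. Hence $v$ is not a minimizer. The lower bound is symmetric. □

We next define the smoothed value functions. Let $U_d=F$. Given $U_k$, define, for $z\in[0,1]^{k-1}$ and $v\in T$,

$$\bar U_k(z,v)=\frac1\epsilon\int_v^{v+\epsilon}U_k(z,v')\,dv',$$

$$U_{k-1}(z)=\frac{s_k}\epsilon\int_0^\epsilon\min_{v\in T}\big[s_k\bar U_k(z,v)-\tau v\big]\,d\tau. \tag{6}$$

Let $p(z,\tau)$ be the smallest minimizer in (6). The second lemma shows that the smoothness constants grow only additively from one coordinate to the next.

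*Lemma 2 (Smoothed Values):*

a) $|U_k-V_k|\le2(d-k)/J$.

b) $U_k$ is continuously differentiable, $|\partial_jU_k|\le K$, and $\partial_jU_k$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$.

c) For $j<k$, the function $\partial_j\bar U_k(z,\cdot)$ is $2J^3$-Lipschitz, and

$$\partial_jU_{k-1}(z)=\frac1\epsilon\int_0^\epsilon\partial_j\bar U_k\big(z,p(z,\tau)\big)\,d\tau. \tag{7}$$

*Proof:* We use downward induction on $k$, proving b) with the constant $K+16(d-k)J^8\le\Lambda$. For $k=d$, Parts a) and b) are immediate. Assume them for $k$.

Every point of $[0,1]$ lies in an interval $[v,v+\epsilon]$ with $v\in T$, and on this interval $|\bar U_k(z,v)-U_k(z,\cdot)|\le K\epsilon$. The tilt changes the minimum by at most $\epsilon$. The error in a) therefore increases by at most $(K+1)\epsilon\le2/J$.

The identity

$$\partial_v\bar U_k(z,v)=\frac{U_k(z,v+\epsilon)-U_k(z,v)}\epsilon,$$

and its analog for $\partial_j\bar U_k$, show that $\partial_v\bar U_k$ is $2J^3$-Lipschitz in $z$ and that $\partial_j\bar U_k$ is $2J^3$-Lipschitz in $v$.

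We use Danskin's theorem [6]: if $\phi(z,v)$ and $\nabla_z\phi$ are continuous, $v$ ranges over a compact set, and $\phi(z,\cdot)$ has a unique minimizer, then $\min_v\phi(\cdot,v)$ is differentiable at $z$, with gradient $\nabla_z\phi$ evaluated at that minimizer. Together with Lemma 1a) and dominated convergence, this gives (7). In particular, $|\partial_jU_{k-1}|\le K$.

For $z\ne z'$, apply Lemma 1 with $c=2J^3\|z-z'\|_1$ to obtain

$$\frac1\epsilon\int_0^\epsilon|p(z,\tau)-p(z',\tau)|\,d\tau\le\frac{4c}\epsilon=8J^5\|z-z'\|_1.$$

By (7), the Lipschitz constant of the partial derivatives increases by at most $16J^8$. □

We now turn to the iterates. Apart from changes of offset and the projection, the increment of coordinate $k$ is

$$D^k_n=-s_ka^k_n\big(\partial_kF(x_n)+e^k_n\big)+\bar a^k\tau.$$

By (2) and (5), every interval $I$ within a $k$-block satisfies

$$\Big|\sum_{n\in I}D^k_n\Big|\le3JH^{-5}. \tag{8}$$

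For an interval within a round, the sum is therefore at most $\sigma$ in magnitude.

The projection raises a coordinate only on steps ending at $0$, and lowers it only on steps ending at $1$. Looking back to the last such step, we see from (8) that $x^k$ varies by at most $3JH^{-5}$ within a $k$-block. The same holds for $x^1,\dots,x^{k-1}$, since a $k$-block lies in a $j$-block for $j\le k$.

Say that **P($k$)** holds if, for every $k$-block $B$ and every $j\le k$,

$$\Big|\frac1{N_k}\sum_{n\in B}\partial_jF(x_n)-\partial_jU_k(\zeta)\Big|\le h_k, \tag{9}$$

where $\zeta$ consists of the first $k$ coordinates of the first iterate in $B$. Property P($d$) follows from A1) and the preceding bound on the motion.

The third lemma makes the window argument precise. Note that it holds for every tilt; a near tie only makes the bound $W(\tau)$ large.

*Lemma 3 (Window):* Assume P($k$). Fix a $(k-1)$-block, and let $z$ consist of the first $k-1$ coordinates of its first iterate. Write $h=h_k$, $p=p(z,\cdot)$, and

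$$W(\tau)=p(\tau+5h)-p(\tau-5h)+7\sigma.$$

Consider a run of coordinate $k$ in this block, with tilt $\tau$. For each of its rounds of width zero, there is $v\in T$ such that:

a) $|v-p(\tau)|\le W(\tau)$;

b) $|x^k_n-v|\le\epsilon+2\sigma$ throughout the round;

c) for $j<k$, the average of $\partial_jF(x_n)$ over the round is within $2h$ of $\partial_j\bar U_k(z,v)$.

*Proof:* Let $g=s_k\bar U_k(z,\cdot)$, and let $l_r$ be the first value of $x^k$ in round $r$. In that round, write $\theta=\theta_r$ and put $y_n=x^k_n-w_i$ on the $i$th block. Include the first index after the round, at which $y_n=l_{r+1}$. At each step, $y_n$ changes by $D^k_n$ plus the correction due to the projection.

*Step 1 (Effect of the projection):* When $x_n^k=0$ we have $y_n\le0$. When $x^k_n=1$ we have $y_n\ge1-\epsilon-\theta$. Looking back to the last visit to either endpoint gives, for indices $n\le n'$ of the round,

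$$\min\{y_n,\,1-\epsilon-\theta\}-\sigma\le y_{n'}\le\max\{y_n,0\}+\sigma.$$

At the largest offset, $y_n\le1-\epsilon-\theta$. Hence

$$l_{r+1}\le1-\epsilon-\theta_r+\sigma. \tag{10}$$

For $r\ge1$, set $v_r=\min\{l_r,\,1-\epsilon-\theta_r\}$. Since the widths are nonincreasing, (10) gives $l_r-\sigma\le v_r\le l_r$. Throughout round $r$ we therefore have

$$l_r-2\sigma\le y_n\le l_r+\sigma,\qquad|y_n-v_r|\le2\sigma. \tag{11}$$

*Step 2 (Averages over a round):* Let $r\ge1$. At the start of the $i$th block, the first $k$ coordinates are within $\ell^1$-distance $2\sigma+3dJH^{-5}$ of $(z,v_r+w_i)$.

Averaging a function of $w_i$ over the round is the trapezoid rule for its composition with $q$. Since $q$ is monotone with range in $[0,1]$, the error for a $\Lambda$-Lipschitz function is at most $\Lambda H^{-2}$. Thus P($k$) and Lemma 2b) give, for $j\le k$,

$$\Big|\operatorname*{avg}_{\text{round}}\partial_jF(x_n)-\int_0^1\partial_j\bar U_k(z,v_r+\theta\lambda)\,d\lambda\Big|\le h+\frac1H\le2h. \tag{12}$$

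Define

$$A(v)=\int_0^1g'(v+\theta\lambda)\,d\lambda,\qquad0\le v\le1-\epsilon-\theta.$$

This function is $\Lambda$-Lipschitz, and it equals $[g(v+\theta)-g(v)]/\theta$ when $\theta>0$.

Let $\rho=2H^2N_k\bar a^k$, which lies in $[2H^{-3},4H^{-3}]$. The noise and the variation of the gain together contribute at most $\rho/H$ over the round. Taking $j=k$ in (12), we obtain

$$\Big|\sum_{\text{round}}D^k_n+\rho\big(A(v_r)-\tau\big)\Big|\le3\rho h. \tag{13}$$

*Step 3 (Invariance):* Put $p_\pm=p(\tau\pm5h)$. We claim that, for all $r\ge1$,

$$l_r\le p_++6\sigma,\qquad l_r+\theta_r\ge p_--6\sigma. \tag{14}$$

For $r=1$, (10) gives $l_1\le\sigma$, and $l_1+\theta_1\ge1-\epsilon-H^{-4}$. Both inequalities follow. Suppose they hold for $r$.

If $l_r\le p_++3\sigma$, the first inequality for $r+1$ follows from (11). Otherwise, (11) shows that $x^k$ stays positive, so the projection never raises it. Moreover, $p_+<v_r\le p_++6\sigma$.

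The minimality of $p_+$ gives $A(p_+)\ge\tau+5h$. For $\theta=0$, this is the one-sided derivative condition, which applies because $p_+<1-\epsilon$. Since $6\Lambda\sigma\le h$, we get $A(v_r)\ge\tau+4h$. By (13), $l_{r+1}\le l_r$.

For the second inequality, note that the width decreases by at most $H^{-4}\le\sigma$ per round. If $l_r+\theta_r\ge p_--3\sigma$, the conclusion again follows from (11). Otherwise $v_r=l_r$, and (11) gives $x^k<p_-+\epsilon\le1$ throughout the round. The projection therefore never lowers $x^k$.

The point $p_--\theta$ lies in $(l_r,l_r+6\sigma]$. The minimality of $p_-$ gives $A(p_--\theta)\le\tau-5h$, where for $\theta=0$ we use $p_->0$. Hence $A(v_r)\le\tau-4h$, and (13) yields

$$l_{r+1}-l_r\ge\rho h\ge H^{-4}\ge\theta_r-\theta_{r+1}.$$

This proves (14).

In a round of width zero, take $v=v_r$. By (14), $v\in[p_--7\sigma,\,p_++6\sigma]$, which gives a). Parts b) and c) follow from (11) and (12). □

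The last lemma averages over the tilts. It supplies both the induction step and the bound on the gap.

*Lemma 4 (Averaging):* If P($k$) holds, then P($k-1$) holds. Moreover, the average of $|V_k-V_{k-1}|$ along the iterates of any $(k-1)$-block is at most $9d/J$.

*Proof:* Keep the notation of Lemma 3. The block consists of whole cycles, each tilt occurs equally often, and the rounds of positive width form a fraction $1/H$ of each run.

For a function of $\tau$ with total variation $M$, the average over the $H$ tilts differs from the average over $[0,\epsilon]$ by at most $M/H$. Since $p$ is monotone with values in $[0,1]$, Lemma 1a) gives

$$\operatorname*{avg}_\tau W(\tau)\le\frac{10h}\epsilon+\frac2H+7\sigma\le11J^2h. \tag{15}$$

Fix $j<k$. By Lemmas 2c) and 3, the average of $\partial_jF(x_n)$ over a round of width zero is within $2h+2J^3W(\tau)$ of $\partial_j\bar U_k(z,p(\tau))$. In any other round, the difference is at most $2J$. As a function of $\tau$, the quantity $\partial_j\bar U_k(z,p(\tau))$ has total variation at most $2J^3$.

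By (7) and (15), the average over the block differs from $\partial_jU_{k-1}(z)$ by at most

$$2h+22J^5h+\frac{2J}H+\frac{2J^3}H\le J^6h=h_{k-1}.$$

This is P($k-1$).

For the gap, put $f=s_kV_k(z,\cdot)$. Lemma 2 gives $|g(v)-f(v')|\le2d/J$ whenever $v\in T$ and $v'\in[v,v+\epsilon]$. Also, $g(p(\tau))\le\min_Tg+\epsilon$. For the point $v$ of Lemma 3, it follows that

$$f(v)-\min f\le\frac{4d}J+\epsilon+JW(\tau).$$

The left side is $|V_k(z,v)-V_{k-1}(z)|$. Both value functions are $K$-Lipschitz for $\|\cdot\|_1$. By Lemma 3b) and the bound on the motion of the slower coordinates, every iterate of a round of width zero satisfies

$$|V_k-V_{k-1}|\le\frac{4d+3}J+JW(\tau).$$

By (15), the last term has average at most $11J^3h\le1/J$. In the other rounds $|V_k-V_{k-1}|\le K$, so they contribute at most $J/H\le1/J$. The total is at most $(4d+5)/J\le9d/J$. □

*Proof of Theorem 1: Part a):* The Appendix shows that $|u^k_n|\le\bar a^k+2/H$ in an epoch with $J\ge2$. Since $R_n\to\infty$, we have $u_n\to0$.

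All but finitely many epochs satisfy $n_0\ge n_*$ and $J\ge\max\{K,30d\}$. The total length of the exceptions is bounded in terms of $d,\gamma,\delta,K,n_*$, and $G\le dK$ everywhere.

In each remaining epoch, begin with P($d$) and apply Lemma 4 for $k=d,\dots,1$. The average of $G$ over the epoch is at most

$$9d^2/J\le18d^2R_{n_0}^{-\kappa}.$$

By (5), each index $m$ of the epoch satisfies $\lceil m/2\rceil\le n_0$. Since $R$ is nondecreasing, the complete nonexceptional epochs up to time $n$ contribute at most

$$18d^2\sum_{m\le n}R_{\lceil m/2\rceil}^{-\kappa}\le36d^2\sum_{m\le n}R_m^{-\kappa}.$$

An incomplete final epoch of this kind contributes at most

$$dKN_0\le\frac{4dKn_0}J\le8dK\sum_{m\le n_0}R_m^{-\kappa}.$$

The exceptional epochs are absorbed into $C$ because $R_1^{-\kappa}\ge1$. This proves (4).

*Part b):* Since $\gamma_k\ge4/5$, the series $\sum_nn^{1/5}a^k_ne^k_n$ has partial sums that form an $L^2$-bounded martingale. It therefore converges almost surely. Summation by parts gives

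$$\sup_{m'\ge m}\Big|\sum_{n=m}^{m'}a^k_ne^k_n\Big|=o(m^{-1/5}).$$

Thus A3) holds almost surely from some finite time. Here $R_n=n^{1/(5d)}$, and Part a) applies to each such noise path.

*Part c):* The first step is the decomposition used for necessity in [14]. Take $F(x)=s_1f(x^1)$, so that $G(x)=f(x^1)-\min f$, and write $a_n=a_n^1$. Suppose that $G(x_n)\to0$ for every polynomial $f$.

For $f(\xi)=(\xi-1/2)^2$, the sequence $r_n=x^1_n-1/2$ tends to zero. The projection is eventually inactive, so for large $n$,

$$u^1_n=r_{n+1}-r_n+2a_nr_n.$$

Keep this sequence $r_n$ fixed, and run the algorithm on

$$f_\lambda(\xi)=(\xi-1/4)^2(\xi-3/4)^2+\lambda\xi.$$

For large $n$, whenever the projection is inactive, $y_n=x^1_n-r_n$ satisfies

$$y_{n+1}=y_n-a_n\big(f_\lambda'(y_n+r_n)-2r_n\big).$$

Consider the intervals $[1/8,3/8]$ and $[5/8,7/8]$. The derivative $f_0'$ is negative at the left endpoint of each and positive at the right endpoint. Since $a_n,r_n\to0$, there are $N$ and $\lambda_0>0$ such that, for $|\lambda|\le\lambda_0$, the sequence $y_n$ cannot leave either interval after time $N$.

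For $\lambda=0$, our supposition places $y_n$ in the interior of one interval at some time $n\ge N$. By continuity of this iterate in $\lambda$, the same holds for all sufficiently small $|\lambda|$. Choose $\lambda>0$ if it is the right interval and $\lambda<0$ if it is the left. The minimum of $f_\lambda$ on that interval then exceeds its global minimum. Hence $\liminf G(x_n)>0$, a contradiction. □

## IV. CONCLUSIONS

A fixed deterministic perturbation makes projected, multiple time-scale gradient descent–ascent globally optimal in time average for every objective with Lipschitz gradient on a cube. The guarantee is uniform over initial points and over noise satisfying the Kushner–Clark condition with a prescribed modulus. The algorithm never evaluates the objective or stores a previous iterate. The necessary comparisons of function values are made implicitly, by summing gradient measurements across a window.

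Several questions remain. The exponent obtained here is of order $1/d^2$, and we do not know whether order $1/d$ is attainable. The proof uses $d$ time scales, and it would be useful to know whether one for each player suffices. Other constraint sets, nonsmooth objectives, and Kiefer–Wolfowitz measurements are also natural subjects for further work.

## APPENDIX

This appendix checks the numerical estimates used above.

*Block lengths:* In an epoch with $J\ge2$, we have $H^9=J^{108d}\le R_{n_0}$. Each of

$$\bar a^d,\qquad\bar a^k/\bar a^{k+1},\qquad n_0^{\gamma_1-1},\qquad\delta_{n_0}$$

is therefore at most $H^{-9}$. This gives the first part of (5) for $k=d$. If it holds for $k+1$, then

$$\bar a^k\cdot2H^8N_{k+1}\le4H^{-6}\le H^{-5},$$

so it holds for $k$. Finally, $N_0\le4H^3n_0^{\gamma_1}\le4H^{-6}n_0$. It follows that throughout the epoch

$$0\le\bar a^k-a^k_n\le4H^{-6}\bar a^k.$$

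*Size of the perturbation:* Since $\theta+\epsilon\le1$, the density of $\theta\lambda+\epsilon\mu$ at a point $w$ of its support is at least $\min\{w,\theta+\epsilon-w\}$. A subinterval of length $\ell$ thus has probability at least $\ell^2/4$. Consecutive offsets enclose probability $H^{-2}$, so $|w_{i+1}-w_i|\le2/H$.

*Estimates in the lemmas:* Now let $J\ge\max\{K,30d\}$, and recall that $H\ge J^{12}$ and $1/H\le h_k\le J^{-12}$.

The left side of (8) is at most

$$2H^{-5}(J+1)+2H^{-9}\le3JH^{-5}.$$

Property P($d$) uses $3dJ^2H^{-5}\le1/H$. Estimate (12) and Step 3 of Lemma 3 use

$$\Lambda\big(2\sigma+3dJH^{-5}+H^{-2}\big)\le1/H,\qquad6\Lambda\sigma\le1/H.$$

In (13), the variation of the gain contributes at most $4JH^{-6}\rho$. By (2), the noise contributes at most $H^{-9}(1+\rho)\le H^{-6}\rho$. Their sum is at most $\rho/H$.

Estimate (15) uses $2/H+7\sigma\le J^2/H$. In the gap estimate of Lemma 4, passing from $(z,v)$ to the actual iterate costs at most

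$$J(\epsilon+2\sigma)+6dJ^2H^{-5}\le2/J.$$
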